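\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\RR{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rev}{rev}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1:}}

\begin{document}

\title{Betweenness in large contests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous success functions for contests with a continuum of agents that satisfy Betweenness: when two contests are pooled, the winning probability of each effort level lies between its two original values, strictly so if these differ. Suppose that the mass of participants ranges over an interval $(b,1]$, where $b<1$ is at least the mass $k$ of prizes. We prove that every such function is either co-monotone, in the sense of Azrieli and Chambers, or belongs to an explicit family of weighted pairwise contests. For each $b$ and $k$ we find the largest possible violation of co-monotonicity. When $b=k$ there is none, so Betweenness can replace co-monotonicity in the characterization of random performance functions. Examples show that neither half of Betweenness is enough, and that the replacement fails if everyone participates and $k=1/2$.
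\end{abstract}

\bigskip

\begin{quote}
``War is nothing but a duel on an extensive scale.''

\hfill In: \emph{On War}, Carl von Clausewitz, translated by J. J. Graham
\end{quote}

\newpage
\section{Introduction}

A common way to model a contest among very many agents is to let each effort generate a noisy performance, and to give the prizes to the best performers. \citet{AC} call the resulting contest success functions (CSFs) \emph{Random Performance Functions (RPFs)}. They show that, given four regularity conditions, RPFs are characterized by Co-monotonicity: agents at all effort levels agree about which of two populations is the harder one to compete against. This axiom comes close to postulating the single index that becomes the performance cutoff. The present paper asks how much of it can be given up.

Our starting point is an observation inside their proof. If two populations are pooled, together with their prizes, then under Co-monotonicity the winning probability of each effort level ends up between its values in the separate contests. We call this property, with strict inequalities when the two values differ, \emph{Betweenness}. If a funding agency merges two programs, it says that an applicant cannot do better than in the easier program or worse than in the harder one. Which program is easier may depend on the applicant, since the axiom never compares two effort levels. The question is whether market clearing alone can force them to agree.

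In general it cannot. A designer may match participants in random pairs and let each pair compete for a fixed share of the prizes. This satisfies Betweenness, yet a weak agent may prefer a dispersed field of opponents while a strong agent prefers a concentrated one. Theorem \ref{thm-char} shows that, once weights are allowed, this is the only counterexample. More precisely, let $k$ be the mass of prizes and let the mass of participants range over $(b,1]$, where $k\le b<1$. A CSF that is continuous in effort and along mixtures satisfies Betweenness if and only if it is co-monotone or a weighted pairwise contest. No differentiability or monotonicity is assumed.

Theorem \ref{thm-rev} measures the gap between the two axioms in this class. The largest amount by which two effort levels can disagree about two populations is exactly
$$\frac{c(1+d)}{c+d},\qquad\text{where } c=\min\{k,\,1-k/b\} \text{ and } d=k/b-k.$$
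This number is positive for $b>k$ and zero for $b=k$, which is the domain of Azrieli and Chambers. On that domain their characterization remains true with Betweenness in place of Co-monotonicity (Corollary \ref{coro-RPF}). Two examples limit further improvement. If all agents must participate and $k=1/2$, then Betweenness and the four regularity conditions allow disagreement arbitrarily close to the most that any increasing CSF can have (Proposition \ref{prop-full}). And on the original domain, neither of the two inequalities in Betweenness suffices alone (Proposition \ref{prop-half}).

Betweenness comes from the theory of choice under risk, where it characterizes preferences with flat indifference sets; see \citet{Chew} and \citet{Dekel}. The separation argument in Step 1 of our main proof is standard in that literature. For a fixed effort, our pairwise functions have Chew's weighted linear form, and their kernel is skew-symmetric, as in the utility theory of \citet{Fishburn}. Those papers concern a single preference relation. Here there is one ranking of populations for each effort level, and the work lies in finding how market clearing ties the rankings together.

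With finitely many agents, single-index representations are usually derived from consistency across subgroups. This is the approach of \citet{Skaperdas}, \citet{CR} and, recently, \citet{Yu} for contests, and of \citet{Young} for claims problems. We impose no such condition. With a continuum of agents, \citet{VB} studies optimal design under the same market clearing constraint. We know of no earlier converse to the observation of Azrieli and Chambers.

\section{Contest success functions}

We adopt the model of \citet{AC}, with a general lower bound on participation. The population has mass one, the budget is $k\in(0,1)$, and efforts lie in $E=(0,\infty)$. For $b\in[k,1)$, let $\Delta_b$ consist of the Borel measures $p$ on $E$ with $b<p(E)\le1$. Thus $p(E)$ is the mass of agents who enter. The unit mass at $e$ is $\delta_e$, and all integrals are over $E$.

\begin{definition}
A \emph{CSF on $\Delta_b$} assigns a winning probability $W(e,p)\in[0,1]$ to every $e\in E$ and $p\in\Delta_b$, measurably in $e$, so that the market clears:
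\begin{equation}\label{eq-MC}
\int W(e,p)\,dp(e)=k\qquad\text{for all }p\in\Delta_b.
\end{equation}
\end{definition}

The next five properties are those of Azrieli and Chambers. We call $W$ \emph{continuous} if it has the first two, and \emph{co-monotone} if it has the last.

\medskip
\noindent\textbf{$e$-Continuity:} Every function $W(\cdot,p)$ is continuous.

\medskip
\noindent\textbf{$p$-Continuity:} Every function $W(e,\cdot)$ is continuous along each line segment.

\medskip
\noindent\textbf{Monotonicity:} Every function $W(\cdot,p)$ is strictly increasing, with limit $1$ at infinity.

\medskip
\noindent\textbf{Competitiveness:} For every $e$, $W(e,\delta_r)\to0$ as $r\to\infty$.

\medskip
\noindent\textbf{Co-monotonicity:} For all $p,p'$, the sign of $W(e,p)-W(e,p')$ is independent of $e$.

\medskip
Signs take values in $\{-1,0,1\}$. A CSF on $\Delta_k$ is an \emph{RPF} if $W(e,p)=1-F_e(s(p))$, where the cutoff $s(p)$ is determined by (\ref{eq-MC}), each $F_e$ is a continuous and strictly increasing cdf on $\RR$, and each map $e\mapsto F_e(x)$ is continuous and decreases strictly to zero. Theorem 1 of \citet{AC} states that a CSF on $\Delta_k$ is an RPF exactly when it has these five properties.

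\section{Pairwise Contest Functions}

Suppose that participants are paired at random, and that an agent with effort $e$ who meets effort $j$ wins with probability $k/p(E)+\varphi(e,j)$. If $\varphi$ is skew-symmetric, every pair receives the same expected number of prizes and the market clears. This is the case $\alpha\equiv1$ of the following definition.

\begin{definition}
A CSF $W$ is a \emph{Pairwise Contest Function (PCF)} if
\begin{equation}\label{eq-PCF}
W(e,p)=\frac{k\alpha(e)+\int\varphi(e,j)\,dp(j)}{\int\alpha\,dp},
\end{equation}
where $\alpha:E\to(0,\infty)$ and all the functions $\varphi(e,\cdot)$ are bounded and continuous, and $\varphi(e,j)=-\varphi(j,e)$ for all $e,j$.
\end{definition}

\begin{remark}\label{rem-feasible}
Put $\kappa=k/b$. For $\alpha$ and $\varphi$ as in the definition, (\ref{eq-PCF}) gives a CSF on $\Delta_b$ if and only if
\begin{equation}\label{eq-feasible}
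-k\alpha(e)\le\varphi(e,j)\le\alpha(j)-\kappa\alpha(e)\qquad\text{for all }e,j.
\end{equation}
The two inequalities follow from $W(e,\delta_j)\ge0$ and from $W(e,m\delta_j)\le1$ as $m\downarrow b$. Conversely, integrating them gives $0\le W\le1$. They also make $\varphi$ bounded, so that $W$ is continuous and (\ref{eq-MC}) follows from skew-symmetry and Fubini's theorem.
\end{remark}

\subsection{Characterization}

Pooling two contests whose populations have relative sizes $\lambda$ and $1-\lambda$ produces the effort distribution $p_\lambda=\lambda p+(1-\lambda)p'$ and leaves the budget per capita unchanged. The following conditions are required for all $e,p,p'$ and all $\lambda\in(0,1)$.

\medskip
\noindent\textbf{No Loss from Pooling:} $W(e,p_\lambda)\ge\min\{W(e,p),W(e,p')\}$, with strict inequality if $W(e,p)\ne W(e,p')$.

\medskip
\noindent\textbf{No Gain from Pooling:} $W(e,p_\lambda)\le\max\{W(e,p),W(e,p')\}$, with strict inequality if $W(e,p)\ne W(e,p')$.

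\medskip
\noindent\textbf{Betweenness:} Both conditions hold. Equivalently, along every line segment $W(e,\cdot)$ is either constant or strictly monotone.

\begin{theorem}\label{thm-char}
Let $k\le b<1$. A continuous CSF on $\Delta_b$ satisfies Betweenness if and only if it is co-monotone or a PCF.
\end{theorem}

The idea is to look near a population in which all participants exert the same effort $r$. Each effort level has an indifference hyperplane through this population. If two of these hyperplanes differ, then three winning probabilities can be varied independently. Market clearing becomes a functional equation in three variables, and its only solutions are affine.

\begin{proof}
(If) For a PCF, $W(e,\cdot)$ is a ratio of affine functions with a positive denominator, so Betweenness holds. For co-monotone $W$ we argue essentially as in Step 1 of the proof of \citet[Theorem 1]{AC}. By (\ref{eq-MC}), the common sign of $W(e,p)-W(e,p_\lambda)$ is that of $k-\int W(j,p_\lambda)\,dp(j)$, and similarly for $p'$. These two numbers have $\lambda$-weighted average zero, so they are both zero or have opposite signs.

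\bigskip

(Only if) Let $W$ be continuous and satisfy Betweenness. Put $I=(k,k/b)$, and for $w\in I$ let $q_r(w)=(k/w)\delta_r$. This measure has mass in $(b,1)$. In Steps 1--6 we fix $r\in E$ and write
$$f_e(w)=W(e,q_r(w)).$$
Each $f_e$ is continuous, and is constant or strictly monotone. By (\ref{eq-MC}), $f_r(w)=w$. A real function on the finite measures will be called linear if it is additive and positively homogeneous.

\step{1} Suppose that $f_e$ is strictly increasing. We claim that for every $w\in I$ there is a unique linear $\ell_{e,w}$ such that
\begin{equation}\label{eq-sign}
\sgn\big(W(e,p)-f_e(w)\big)=\sgn\big(k-\ell_{e,w}(p)\big)\qquad\text{for all }p\in\Delta_b.
\end{equation}
Moreover, $\ell_{e,w}(\delta_r)=w$, and $\ell_{e,w}(\nu)$ is continuous in $w$ for each finite measure $\nu$.

Take finite measures $\nu_1,\dots,\nu_n$, and let $K$ be the set of $(z,y_1,\dots,y_n)\in\RR^{n+1}_+$ with $z\delta_r+\sum y_i\nu_i\in\Delta_b$. It is convex and has nonempty interior. View $u=W(e,\cdot)-f_e(w)$ as a function on $K$. The sets $K_+=\{u>0\}$ and $K_-=\{u<0\}$ are nonempty, disjoint and convex. Hence some nonconstant affine function $L$ is nonnegative on $K_+$ and nonpositive on $K_-$.

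By $p$-Continuity, a small move from a point of $K_+$ toward any point of $K$ stays in $K_+$. Since $L$ is not identically zero on $K$, there is therefore $\xi_+\in K_+$ with $L(\xi_+)>0$. Likewise there is $\xi_-\in K_-$ with $L(\xi_-)<0$. Small moves toward $\xi_-$ now show that $L>0$ throughout $K_+$, and symmetrically $L<0$ throughout $K_-$. If $u(\xi)=0$, Betweenness puts the segments $(\xi,\xi_+]$ and $(\xi,\xi_-]$ in $K_+$ and $K_-$, so $L(\xi)=0$. Thus $\sgn L=\sgn u$ on $K$.

On the $z$-axis $u$ has the sign of $k-zw$, so after rescaling $L=k-zw-\sum c_iy_i$. The coefficient $c_i$ is the only number $c$ for which
$$W\Big(e,\ \frac{k-yc}{w}\,\delta_r+y\nu_i\Big)=f_e(w)\qquad\text{for all small }y>0.$$
It therefore depends on $\nu_i$ alone, and we call it $\ell_{e,w}(\nu_i)$. This description gives $\ell_{e,w}(\delta_r)=w$. It also gives linearity, because $t_1c_1+t_2c_2$ has the defining property for the measure $t_1\nu_1+t_2\nu_2$. The case $n=1$, $\nu_1=p$ yields (\ref{eq-sign}). Any linear function satisfying (\ref{eq-sign}) takes the value $w$ at $\delta_r$, and its value at $\nu_i$ then has the defining property. This proves uniqueness.

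For continuity, fix $w_0$, $\nu$ and a small $y>0$, and define $z$ by $zw_0+y\ell_{e,w_0}(\nu)=k$. For small $\eta>0$, the number $f_e(w_0)$ lies strictly between the values of $W(e,\cdot)$ at $(z\pm\eta)\delta_r+y\nu$. So does $f_e(w)$ for $w$ near $w_0$, and (\ref{eq-sign}) gives $|k-zw-y\ell_{e,w}(\nu)|<\eta w$. Hence $\ell_{e,w}(\nu)\to\ell_{e,w_0}(\nu)$ as $w\to w_0$.

\step{2} We identify $\ell_{r,w}$ and show that Step 1 applies to every $e$. For small $y>0$ let $p_y=z_y\delta_r+y\nu$, where $z_yw+y\ell_{r,w}(\nu)=k$. Then $W(r,p_y)=w$, so (\ref{eq-MC}) gives $\int W(j,p_y)\,d\nu(j)=\ell_{r,w}(\nu)$. As $y\downarrow0$, the measure $p_y$ moves along a segment to $q_r(w)$. By bounded convergence,
\begin{equation}\label{eq-own}
\ell_{r,w}(\nu)=\int f_j(w)\,d\nu(j).
\end{equation}
Let $e\ne r$ and $p=x\delta_e+z\delta_r\in\Delta_b$ with $x>0$. From (\ref{eq-sign}), (\ref{eq-own}) and (\ref{eq-MC}),
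\begin{equation}\label{eq-edge}
xf_e(w)+zw=k\quad\Longrightarrow\quad W(r,p)=w\ \text{ and }\ W(e,p)=f_e(w).
\end{equation}

Suppose that $f_e$ were a constant $t$. By (\ref{eq-edge}), $W(e,\cdot)$ would equal $t$ on an initial part of the segment from $q_r(w)$ to $m\delta_e$, and by Betweenness on all of it. Then $t=k/m$ for every $m\in(b,1]$, which is impossible. Thus, for $w_1<w_2$, the continuous function $e\mapsto f_e(w_2)-f_e(w_1)$ never vanishes. It is positive at $r$, so every $f_e$ is strictly increasing.

Define
$$D_{ej}(w)=\ell_{e,w}(\delta_j)-f_j(w).$$
These continuous functions record how the hyperplane of $e$ differs from that of $r$. Step 1, (\ref{eq-own}) and (\ref{eq-edge}) give $D_{er}=D_{rj}=D_{ee}=0$.

\step{3} We show that $\sgn D_{ej}(w)=-\sgn D_{je}(w)$. We may assume that $e,j,r$ are distinct. Let $p=x\delta_e+y\delta_j+z\delta_r$, with $x,y>0$ small and $xf_e(w)+yf_j(w)+zw=k$. Then $W(r,p)=w$, so
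$$x\big[W(e,p)-f_e(w)\big]+y\big[W(j,p)-f_j(w)\big]=0.$$
By (\ref{eq-sign}) the brackets have the signs of $-D_{ej}(w)$ and $-D_{je}(w)$, which proves the claim.

\step{4} We now derive the functional equation. Suppose that $D_{ej}(w_0)>0>D_{je}(w_0)$, and abbreviate
$$f=f_e,\qquad g=f_j,\qquad a=g+D_{ej},\qquad h=f+D_{je}.$$
Let $\pi=\delta_r+\epsilon\delta_i$ and $\rho(w)=w+\epsilon f_i(w)$. Here either $\epsilon=0$, or $\epsilon>0$ is small and $i\notin\{e,j,r\}$ is such that $D_{ei},D_{ie},D_{ji},D_{ij}$ vanish identically. For $s<w<t$ in a small open interval $J$ around $w_0$, consider the system
\begin{equation}\label{eq-system}
\begin{aligned}
xf(s)+ya(s)+z\rho(s)&=k,\\
xh(t)+yg(t)+z\rho(t)&=k,\\
xf(w)+yg(w)+z\rho(w)&=k.
\end{aligned}
\end{equation}
Given the third equation, and with $\bar x=x/z$ and $\bar y=y/z$, the first two read
\begin{align*}
\bar y\,[a(s)-g(w)]&=\bar x\,[f(w)-f(s)]+[\rho(w)-\rho(s)],\\
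\bar x\,[f(w)-h(t)]&=\bar y\,[g(t)-g(w)]+[\rho(t)-\rho(w)].
\end{align*}
As $J$ shrinks, the brackets on the left tend to positive limits, while those on the right are positive and tend to zero. So there is a solution with $\bar x,\bar y$ positive and uniformly small. The third equation then determines $z>0$. The measure $p=x\delta_e+y\delta_j+z\pi$ has mass close to $k/w_0$, and hence lies in $\Delta_b$.

By (\ref{eq-sign}), the equations (\ref{eq-system}) say that $W(e,p)=f(s)$, $W(j,p)=g(t)$ and $W(r,p)=w$. If $\epsilon>0$, the third also gives $W(i,p)=f_i(w)$. Market clearing is therefore $xf(s)+yg(t)+z\rho(w)=k$. Comparing it with each equation of (\ref{eq-system}) yields
\begin{gather*}
y[a(s)-g(t)]=z[\rho(w)-\rho(s)],\qquad x[f(s)-h(t)]=z[\rho(t)-\rho(w)],\\
x[f(w)-f(s)]=y[g(t)-g(w)].
\end{gather*}
Eliminating $x,y,z$, we obtain for all $s<w<t$ in $J$
\begin{equation}\label{eq-FE}
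\frac{f(w)-f(s)}{\rho(w)-\rho(s)}\,\big[a(s)-g(t)\big]=\frac{g(t)-g(w)}{\rho(t)-\rho(w)}\,\big[f(s)-h(t)\big],
\end{equation}
and all four factors are positive.

\step{5} We claim that every $D_{ej}$ is constant on $I$. Furthermore, if one of these constants is nonzero, then every $f_e$ is affine, and the slopes $\alpha(e)>0$ satisfy
\begin{equation}\label{eq-skew}
\alpha(e)D_{ej}=-\alpha(j)D_{je}\qquad\text{for all }e,j.
\end{equation}

In the situation of Step 4, first take $\epsilon=0$. Fix $s_1<s_2<w_0<t_1<t_2$ in $J$, and let $J'=(s_2,t_1)$. Dividing (\ref{eq-FE}) at $(s_1,t_1)$ by (\ref{eq-FE}) at $(s_2,t_1)$ gives a constant $C>0$ with
$$\frac{f(w)-f(s_1)}{f(w)-f(s_2)}=C\,\frac{w-s_1}{w-s_2}\qquad\text{for }w\in J'.$$
Hence $f$ is linear-fractional on $J'$. Using $t_1$ and $t_2$ in the same way, so is $g$.

The difference quotient of an increasing linear-fractional function between $s$ and $w$ has the form $1/(n(s)n(w))$, with $n$ positive and affine. By (\ref{eq-FE}), the ratio of the functions $n$ belonging to $f$ and to $g$ does not depend on $w$. Thus $g=\gamma f+\text{const}$ on $J'$ for some $\gamma>0$. With $n$ the function belonging to $f$, equation (\ref{eq-FE}) becomes
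\begin{equation}\label{eq-FE2}
\frac{a(s)-g(t)}{n(s)}=\gamma\,\frac{f(s)-h(t)}{n(t)}\qquad\text{for }s<t\text{ in }J'.
\end{equation}
If $n$ is not constant, we can write $f=A+B/n$ and $g=A'+\gamma B/n$ with $B\neq0$. Then
$$\frac{a(s)-A'}{n(s)}+\gamma\,\frac{h(t)-A}{n(t)}=\frac{2\gamma B}{n(s)n(t)}$$
on the rectangle $s_2<s<w_0<t<t_1$. The left side is a function of $s$ plus a function of $t$, whereas the right side has a nonzero mixed derivative. This contradiction shows that $n$ is constant, so $f$ and $g$ are affine on $J'$. Now (\ref{eq-FE2}) reads $D_{ej}(s)=-\gamma D_{je}(t)$ for all $s<t$ in $J'$, so both functions are constant on $J'$.

By Step 3, the case $D_{ej}(w_0)<0$ follows by exchanging $e$ and $j$. Thus every nonzero level set of $D_{ej}$ is both open and closed in $I$, and $D_{ej}$ is constant. If the constant is nonzero, then $f_e$ and $f_j$ are affine near every point, hence on $I$, and $\alpha(e)D_{ej}=-\alpha(j)D_{je}$ because $\gamma=\alpha(j)/\alpha(e)$.

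It remains to show that $f_i$ is affine when $D_{ej}>0$ and $i\notin\{e,j,r\}$. If $D_{ei}$ or $D_{ji}$ is nonzero, this has just been proved. Otherwise, by Step 3, we may use (\ref{eq-FE}) with $\epsilon>0$ around any $w_0\in I$. We already know that $\alpha(e)[a(s)-g(t)]=\alpha(j)[f(s)-h(t)]$, so (\ref{eq-FE}) reduces to
$$\frac{\rho(w)-\rho(s)}{w-s}=\frac{\rho(t)-\rho(w)}{t-w}.$$
Hence $\rho$, and with it $f_i$, is affine near $w_0$. Finally, for pairs with $D_{ej}=0$, equation (\ref{eq-skew}) follows from Step 3.

\step{6} A linear function of measures need not be an integral, so we must show that each $j\mapsto D_{ej}$ is bounded and continuous and that
\begin{equation}\label{eq-integral}
\ell_{e,w}(\nu)=\int\big[f_j(w)+D_{ej}\big]\,d\nu(j).
\end{equation}
For $e=r$ this is (\ref{eq-own}). Let $e\ne r$ and $\sigma=f_e^{-1}$. Since $\sigma$ is monotone, it has a finite derivative at $t_0=f_e(w_0)$ for a dense set of $w_0\in I$. Fix such a point. Choose $p_0=x\delta_e+z\delta_r$ of mass in $(b,1)$, with $x,z>0$ and $xt_0+zw_0=k$.

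For small $y\ge0$ put $p_y=p_0+y\nu$, $u_y=W(e,p_y)$ and $v_y=f_e(W(r,p_y))$. By (\ref{eq-edge}), both $u_y$ and $v_y$ tend to $t_0$ as $y\downarrow0$. From (\ref{eq-sign}) and (\ref{eq-MC}),
\begin{align*}
xu_y+z\sigma(u_y)+y\,\ell_{e,\sigma(u_y)}(\nu)&=k,\\
xv_y+z\sigma(v_y)+y\,\ell_{r,\sigma(v_y)}(\nu)&=k,\\
xu_y+z\sigma(v_y)+y\int W(j,p_y)\,d\nu(j)&=k.
\end{align*}
Let $N=x+z\sigma'(t_0)>0$. By the first two equations, the right derivatives of $u_y$ and $v_y$ at zero are $-\ell_{e,w_0}(\nu)/N$ and $-\ell_{r,w_0}(\nu)/N$. The third then gives
$$x\,\ell_{e,w_0}(\nu)=N\int W(j,p_0)\,d\nu(j)-z\sigma'(t_0)\int f_j(w_0)\,d\nu(j).$$
So $\ell_{e,w_0}$ is integration against a bounded continuous function. Evaluating at point masses identifies that function as $f_j(w_0)+D_{ej}$. This proves the assertion about $D_{ej}$, and (\ref{eq-integral}) on a dense subset of $I$. Both sides of (\ref{eq-integral}) are continuous in $w$, so it holds on all of $I$.

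\step{7} We now let $r$ vary and display it as a superscript. Let $R$ be the set of $r$ for which all the $D^r_{ej}$ vanish. We show that $R=E$ or $R=\emptyset$. By the uniqueness in Step 1,
\begin{equation}\label{eq-unique}
f^{r'}_e(w')=f^r_e(w)\quad\Longrightarrow\quad\ell^{r'}_{e,w'}=\ell^r_{e,w}.
\end{equation}

First, $f^r_e(w)$ is continuous in $r$. Indeed, Step 6 gives $\ell^r_{e,s}(q_{r'}(w))\to ks/w$ as $r'\to r$. So for $s<w<t$, (\ref{eq-sign}) implies that $f^r_e(s)<f^{r'}_e(w)<f^r_e(t)$ once $r'$ is close to $r$.

For $r'$ near $r$ we can therefore write $f^{r'}_e(w)=f^r_e(s')$, where $s'\to w$ as $r'\to r$. Applying (\ref{eq-unique}) at $\delta_j$,
$$D^{r'}_{ej}-D^r_{ej}=f^r_j(s')-f^{r'}_j(w)\longrightarrow0.$$
Hence $R$ is closed in $E$.

Next let $r\in R$ and $w\in I$. For $r'$ near $r$, the number $w'=f^r_{r'}(w)$ lies in $I$. Then $\ell^r_{e,w}(q_{r'}(w'))=k$ for every $e$, so $f^{r'}_e(w')=f^r_e(w)$ for every $e$. By (\ref{eq-unique}), $D^{r'}_{ej}=D^r_{ej}=0$ for all $e,j$. So $R$ is also open, and the claim follows because $E$ is connected.

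\step{8} Suppose that $R=E$. We show that $W$ is co-monotone. Let $Q=\{q_r(w):r\in E,\ w\in I\}$. For $q\in Q$ and $p\in\Delta_b$, (\ref{eq-sign}) and (\ref{eq-integral}) give
\begin{equation}\label{eq-common}
\sgn\big(W(e,p)-W(e,q)\big)=\sgn\Big(k-\int W(j,q)\,dp(j)\Big),
\end{equation}
which does not depend on $e$. Fix $e$. The set $T=\{W(e,q):q\in Q\}$ is an open interval, since each $f^r_e(I)$ is one and $f_e^r(w)$ is continuous in $r$. We claim that every $W(e,p)$ lies in the closure of $T$.

Suppose that $W(e,p)>\sup T$, and choose $q_n\in Q$ with $W(e,q_n)\to\sup T$. For any $j$ and $w\in I$ we eventually have $W(e,q_n)>W(e,q_j(w))$, and hence $W(j,q_n)>w$ by (\ref{eq-common}). Thus $\liminf_n W(j,q_n)\ge k/b$ for all $j$. But (\ref{eq-common}) also gives $\int W(j,q_n)\,dp(j)<k$. By Fatou's lemma $p(E)\le b$, a contradiction.

Suppose that $W(e,p)<\inf T$. After scaling $p$ down slightly we may assume that $p(E)<1$. The same argument produces $q_n\in Q$ with $\limsup_n W(j,q_n)\le k$ for all $j$ and $\int W(j,q_n)\,dp(j)>k$. This implies $p(E)\ge1$, again a contradiction.

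Consequently, if $W(e,p)>W(e,p')$, then $W(e,p)>W(e,q)>W(e,p')$ for some $q\in Q$. By (\ref{eq-common}), both inequalities hold at every effort. As $e$ was arbitrary, $W$ is co-monotone.

\step{9} Suppose that $R=\emptyset$. We show that $W$ is a PCF. For a given $r$, Step 5 lets us write $f^r_e(w)=\alpha(e)w+\beta(e)$. Evaluating at two values of $w$ shows that $\alpha$ and $\beta$ are bounded and continuous. The function
$$\varphi(e,j)=\beta(e)\alpha(j)-\alpha(e)\beta(j)-\alpha(e)D^r_{ej}$$
is skew-symmetric by (\ref{eq-skew}), and is bounded and continuous in $j$ by Step 6. Let $W^r(e,p)$ be the right side of (\ref{eq-PCF}) for this $\alpha$ and $\varphi$. With $t=f^r_e(w)$, equation (\ref{eq-integral}) can be rewritten as
\begin{equation}\label{eq-pencil}
k-\ell^r_{e,w}(p)=\frac{\int\alpha\,dp}{\alpha(e)}\,\big[W^r(e,p)-t\big].
\end{equation}

Fix $e$ and $p$. For $r'$ near $r$, the intervals $f^{r'}_e(I)$ and $f^r_e(I)$ overlap. By (\ref{eq-unique}), the right sides of (\ref{eq-pencil}) for $r$ and $r'$ agree for all $t$ in the overlap. They are nonconstant affine functions of $t$, so they have the same zero. Thus $W^r(e,p)$ is locally constant in $r$, and hence independent of $r$. Call it $W^*(e,p)$.

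By (\ref{eq-sign}) and (\ref{eq-pencil}), $W(e,p)=W^*(e,p)$ whenever either number has the form $f^r_e(w)$. Suppose that $m=p(E)<1$. By (\ref{eq-PCF}), $W^*(e,p)$ is the average of the continuous function $r\mapsto W^*(e,m\delta_r)=f^r_e(k/m)$ with respect to the probability measure proportional to $\alpha\,dp$. It is therefore one of the values of that function, and so $W(e,p)=W^*(e,p)$. The case $p(E)=1$ follows by $p$-Continuity.
\end{proof}

\section{Comparing the axioms}

With Theorem \ref{thm-char} we can calculate how much disagreement Betweenness permits.

\begin{definition}
The \emph{reversal} of a CSF $W$ is
$$\rev(W)=\sup_{e,e',p,p'}\ \min\big\{W(e,p)-W(e,p'),\ W(e',p')-W(e',p)\big\}.$$
\end{definition}

Co-monotone CSFs have reversal zero. It follows that $W$ is at uniform distance at least $\rev(W)/2$ from every co-monotone CSF.

\begin{theorem}\label{thm-rev}
Let $k\le b<1$, $c=\min\{k,1-k/b\}$ and $d=k/b-k$. Among continuous CSFs on $\Delta_b$ that satisfy Betweenness, the maximum reversal is
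$$v^*=\frac{c(1+d)}{c+d}.$$
All these CSFs are co-monotone if and only if $b=k$.
\end{theorem}

\begin{proof}
(Upper bound) By Theorem \ref{thm-char} we may assume that $W$ is a PCF. Recall that $\kappa=k/b$, and define
$$X(e,j)=\frac{k\alpha(e)+\varphi(e,j)}{\alpha(j)},\qquad Y(e,j)=\frac{\alpha(j)-\kappa\alpha(e)-\varphi(e,j)}{\alpha(j)}.$$
Let $m=p(E)$, and let $\tilde p$ be the probability measure proportional to $\alpha\,dp$. Then
\begin{equation}\label{eq-decomp}
\begin{aligned}
W(e,p)&=\alpha(e)\,\frac{k(1-m)}{\int\alpha\,dp}+\int X(e,j)\,d\tilde p(j),\\
1-W(e,p)&=\alpha(e)\,\frac{\kappa m-k}{\int\alpha\,dp}+\int Y(e,j)\,d\tilde p(j).
\end{aligned}
\end{equation}
Write $\tau=\alpha(e)/\alpha(j)$. Applying (\ref{eq-feasible}) to $(e,j)$ and to $(j,e)$ gives
\begin{equation}\label{eq-XY}
0\le X\le k(1+\tau),\qquad 0\le Y\le(1-\kappa)(1+\tau),\qquad X+Y=1-d\tau.
\end{equation}
Select $X$ if $c=k$, and $Y$ otherwise. The selected function is nonnegative, and is at most
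$$\min\{c(1+\tau),\,1-d\tau\}\le\frac{d\cdot c(1+\tau)+c\cdot(1-d\tau)}{c+d}=v^*.$$
Consider the corresponding line of (\ref{eq-decomp}) and replace $p$ by $p'$. The first term moves in the same direction for all efforts, and the second moves by at most $v^*$. So one of the two differences in the definition of $\rev(W)$ is at most $v^*$.

If $b=k$, then $\kappa=1$ and $Y\equiv0$. The second line of (\ref{eq-decomp}) then shows that $W$ is co-monotone.

\bigskip

(Lower bound) Let $\tau=(1-c)/(c+d)$. Since $2c\le k+1-\kappa=1-d$, we have $\tau\ge1$. We first define $\alpha$ and $\varphi$ on the efforts $1,2,3,4$. Set $\alpha(1)=\alpha(2)=\tau$ and $\alpha(3)=\alpha(4)=1$, and let $\varphi$ vanish within $\{1,2\}$ and within $\{3,4\}$. This is consistent with (\ref{eq-feasible}). For $e\in\{1,2\}$ and $j\in\{3,4\}$, condition (\ref{eq-feasible}) holds for both $(e,j)$ and $(j,e)$ exactly when
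$$\max\{-k\tau,\ \kappa-\tau\}\le\varphi(e,j)\le\min\{k,\ 1-\kappa\tau\}.$$
The upper bound exceeds the lower by $\min\{c(1+\tau),\,1-d\tau,\,\tau-d\}$. The first two entries equal $v^*$, and the third is at least the second because $\tau\ge1$. Put $\varphi(1,3)$ and $\varphi(2,4)$ at the upper bound, put $\varphi(1,4)$ and $\varphi(2,3)$ at the lower bound, and complete $\varphi$ by skew-symmetry.

Now choose continuous functions $h_1,\dots,h_4\ge0$ on $E$ that sum to one and satisfy $h_i(i)=1$. Extend the definitions by
$$\alpha(e)=\sum_ih_i(e)\alpha(i),\qquad\varphi(e,j)=\sum_{i,l}h_i(e)h_l(j)\varphi(i,l).$$
This preserves skew-symmetry and (\ref{eq-feasible}), so by Remark \ref{rem-feasible} we obtain a continuous PCF. It satisfies
$$W(1,\delta_3)-W(1,\delta_4)=W(2,\delta_4)-W(2,\delta_3)=v^*,$$
and $v^*>0$ when $b>k$.
\end{proof}

The extremal example is not increasing in effort, but increasing PCFs have reversals too. Let $b>k$, let $G$ be the standard logistic cdf, and for $\eta>0$ take
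\begin{equation}\label{eq-logistic}
\alpha\equiv1,\qquad\varphi(e,j)=c\Big[2G\Big(\frac{e-j}{\eta}\Big)-1\Big].
\end{equation}
This satisfies (\ref{eq-feasible}), and $W$ is strictly increasing in $e$. Compare $p=(\delta_1+\delta_5)/2$ with $p'=\delta_3$. As $\eta\downarrow0$, the winning probabilities of efforts $2$ and $4$ both tend to $k$ under $p$, while under $p'$ they tend to $k-c$ and $k+c$. So the reversal is at least $c-o(1)$.

\section{Applications}

We return to the characterization of RPFs, first improving it and then showing where the improvement stops.

\subsection{Random Performance Functions}

\begin{corollary}\label{coro-RPF}
A CSF on $\Delta_k$ is an RPF if and only if it is continuous and satisfies Monotonicity, Competitiveness and Betweenness.
\end{corollary}

\begin{proof}
By Theorems \ref{thm-char} and \ref{thm-rev}, Betweenness and Co-monotonicity are equivalent for continuous CSFs on $\Delta_k$. Now apply \citet[Theorem 1]{AC}.
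\end{proof}

Monotonicity requires the winning probability to approach one at high effort. Under this requirement, an arbitrarily narrow range of participation is enough to make the two axioms equivalent.

\begin{corollary}\label{coro-band}
Let $k\le b<1$. A continuous CSF on $\Delta_b$ that satisfies Monotonicity is co-monotone if and only if it satisfies Betweenness.
\end{corollary}

\begin{proof}
By Theorem \ref{thm-char} it suffices to show that no PCF satisfies Monotonicity. By (\ref{eq-XY}), all ratios $\alpha(e)/\alpha(j)$ lie in $[d,1/d]$. Hence, for $m\in(b,1)$,
$$W(e,m\delta_j)-W(e,\delta_j)=k\Big(\frac1m-1\Big)\frac{\alpha(e)}{\alpha(j)}\ge kd\Big(\frac1m-1\Big)>0.$$
The two winning probabilities on the left cannot both tend to one as $e\to\infty$.
\end{proof}

\subsection{Full participation}

Some variation in participation is needed in Corollary \ref{coro-band}. Consider CSFs defined only on probability measures, with the axioms restricted accordingly.

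\begin{proposition}\label{prop-full}
With full participation and $k=1/2$, there are continuous CSFs that satisfy Monotonicity, Competitiveness and Betweenness and have reversal arbitrarily close to $1/2$. No CSF that is nondecreasing in effort has reversal above $1/2$.
\end{proposition}

\begin{proof}
Let $W(e,p)=\int G((e-j)/\eta)\,dp(j)$, so that each random pair competes for one prize. Since $G(x)+G(-x)=1$, the market clears. This CSF is affine in $p$, which gives $p$-Continuity and Betweenness. The other three axioms follow from the properties of $G$ and bounded convergence. The calculation after (\ref{eq-logistic}), with $c=k=1/2$, gives reversal at least $1/2-o(1)$ as $\eta\downarrow0$.

For the second statement, the two differences in the definition of $\rev(W)$ add up to
$$[W(e,p)-W(e',p)]+[W(e',p')-W(e,p')].$$
One bracket is nonpositive and the other is at most one.
\end{proof}

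We have not classified the CSFs that satisfy Betweenness under full participation. In particular, we do not know whether Corollary \ref{coro-band} extends to that domain when $k\ne1/2$.

\subsection{One-sided pooling conditions}

One might hope that market clearing makes half of Betweenness redundant, since a gain for some agents is paid for by others. It does not.

\begin{proposition}\label{prop-half}
For every $k\in(0,1)$ there is a continuous CSF on $\Delta_k$ that satisfies Monotonicity, Competitiveness and No Loss from Pooling but is not co-monotone, and hence is not an RPF. The same holds with No Gain from Pooling in place of No Loss from Pooling.
\end{proposition}

\begin{proof}
Let $\omega(e)=1/(1+e)$, and let $\Lambda:(0,\infty)\to(0,1)$ be an increasing homeomorphism with $\Lambda(t)=t$ for $t\le1/2$. For $p\in\Delta_k$ define $s=s(p)>0$, $\tilde s=\tilde s(p)$ and $x=x(p)\in(0,1)$ by
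$$\int\Lambda(s\omega)\,dp=p(E)-k,\qquad\tilde s=\frac{p(E)-k}{\int\omega\,dp},\qquad x=\frac{\int\omega^2dp}{\int\omega\,dp}.$$
For $\zeta>0$, the sign of $s(p)-\zeta$ is that of the affine function $p(E)-k-\int\Lambda(\zeta\omega)\,dp$. In particular, $s$ is continuous along segments. For $\zeta\le1/2$ this is also the sign of $\tilde s(p)-\zeta$.

Take a $C^2$ function $\psi$ that is positive on $J=(1/4,1/2)$ and zero elsewhere. For $\theta\ne0$ of small absolute value, put
$$Z(e,p)=s+\theta\psi(s)\,x\big(x-\omega(e)\big),\qquad W(e,p)=1-\Lambda\big(\omega(e)Z(e,p)\big).$$
For fixed $x$ and $e$, the map $s\mapsto Z$ is an increasing homeomorphism of $(0,\infty)$ that is the identity outside $J$.

If $s\notin J$, the market clears by the definition of $s$. If $s\in J$, then $\omega Z<1/2$, and the market clears because $\int\omega(x-\omega)\,dp=0$. Continuity of $W$ is immediate. The derivative of $\omega Z$ with respect to $\omega$ is $s+\theta\psi(s)(x^2-2\omega x)>0$, and $\omega Z\to0$ as $\omega\to0$. This gives Monotonicity. Competitiveness holds because $s(\delta_r)=\Lambda^{-1}(1-k)/\omega(r)\to\infty$.

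Next fix $e$ and $\zeta>0$. If $\zeta\notin J$, then $Z-\zeta$ has the sign of $s-\zeta$, and so of an affine function of $p$. If $\zeta\in J$, then $Z-\zeta$ has the sign of $\tilde s-S(x)$, where $S(x)\in J$ solves
$$S+\theta\psi(S)H(x)=\zeta,\qquad H(x)=x(x-\omega(e)).$$
With $N=1+\theta\psi'(S)H$, implicit differentiation gives $NS'=-\theta\psi(S)H'$ and
$$NS''=-2\theta\psi(S)-2\theta\psi'(S)H'S'-\theta\psi''(S)H(S')^2=-\theta\psi(S)\big[2+O(|\theta|)\big],$$
uniformly in $e$, $\zeta$ and $x$. So $\tilde s-S(x)$ is a convex function of $(\tilde s,x)$ if $\theta>0$, and a concave one if $\theta<0$.

Since $\tilde s$ and $x$ are ratios of affine functions with the same positive denominator, the map $p\mapsto(\tilde s,x)$ takes proper mixtures to proper mixtures. For $\theta>0$, choose $\zeta=\max\{Z(e,p),Z(e,p')\}$. Whether or not $\zeta\in J$, we get $Z(e,p_\lambda)\le\zeta$, strictly if the two values differ. As $W$ is strictly decreasing in $Z$, this is No Loss from Pooling. For $\theta<0$, choosing the minimum gives No Gain from Pooling.

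Finally, fix $s_0\in J$. For large $r$, the measure $p_r=\frac{k}{1-s_0\omega(r)}\delta_r$ lies in $\Delta_k$ and has $s=s_0$ and $x=\omega(r)$. For distinct large $r$ and $r'$,
$$Z(e,p_r)-Z(e,p_{r'})=\theta\psi(s_0)\big[\omega(r)-\omega(r')\big]\big[\omega(r)+\omega(r')-\omega(e)\big].$$
This changes sign as $\omega(e)$ ranges over $(0,1)$, so $W$ is not co-monotone.
\end{proof}

\end{document}
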